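# Optimal policies before stationarity in Markov decision models with exponentially representable discounting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under exponentially representable discounting, every finite Markov decision process has an optimal policy which is stationary from some time on. We determine how large a model must be for the earlier part of this policy to be arbitrary. Fix such a discount function with positive coefficients and at least three terms. The number of actions per state needed to make the exactly optimal decisions at one state follow any prescribed binary pattern of length $N$ is $\Theta(N)$ with two states, $\Theta(\log N)$ with three states, and $2$ with four or more. If the discount function has two terms, the only change is that a bounded number of actions suffices with three states. For coefficients of arbitrary sign, the same results hold from a time that depends only on the discount function. With four states a single model produces all the patterns, as one of its rewards is varied.

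**Keywords:** Markov Decision Processes, Mixed Discounting, Eventually Stationary Policies, Lower Bounds, Tent Map

## 1. INTRODUCTION

When the discount factor of a finite Markov decision process (MDP) is not constant, the optimal decisions depend on time. For many discount functions this dependence eventually stops. Feinberg and Shwartz [7] proved that a finite sum of discounted criteria admits an optimal policy which is stationary from some time $N$ on. Carmon and Shwartz [6] extended this to "exponentially representable" discount functions, which are infinite sums of geometric sequences. Their algorithm finds the stationary part from at most $2S-1$ ordinary discounted problems, where $S$ is the number of states. The first $N$ decisions are left to backward induction and stored in a table. The recent algorithm of Bahmani et al. [2] for several discount factors has the same two stages.

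One may hope that the table has some structure as well. A small model with a smooth, monotone discount function might be expected to switch actions only a few times, or at least in a regular way. We show that this is true for two states and false for four. For three states every pattern can occur, at the price of a number of actions logarithmic in its length, and this price cannot be avoided once the discount function has three terms.

Irregular optimal behavior is known in other settings. Bather [4] gave a finite model whose finite-horizon optimal decisions are not periodic. Boldrin and Montrucchio [5] obtained arbitrary smooth optimal dynamics on a continuous state space. The closest work is that of Balaji et al. [3], who simulate programs by backward induction and prove that finite-horizon optimization is EXPTIME-complete. Like them, we implement subtraction by measuring values relative to a common offset. In their construction the state space grows with the program, whereas our question concerns a fixed number of states.

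The rest of this section gives the definitions and the results. Section 2 collects the facts we need about discount functions and optimal policies. Sections 3 and 4 treat models with two and three states, and section 5 presents the four-state example.

### 1.1 Markov Decision Processes

A model consists of a state space $\{1,\dots,S\}$, finite action sets $\mathbf A(x)$, transition probabilities $p(y|x,a)$ and real rewards $r(x,a)$. Given an absolutely summable discount function $f$, a policy $\pi$ is optimal if it maximizes

$$\mathbb E_x^\pi\sum_{n=0}^\infty f(n)\,r(x_n,a_n)$$

for every initial state $x$. We consider deterministic Markov policies. Such a policy is *$N$-stationary* if it uses the same decision rule at all times $n\ge N$.

Let $v_n(x)$ be the maximal expected value of the terms from time $n$ on, given $x_n=x$. Then $v_n\to0$ and

$$v_n(x)=\max_{a\in\mathbf A(x)}Q_n(x,a),\qquad Q_n(x,a)=f(n)r(x,a)+\sum_y p(y|x,a)v_{n+1}(y).\tag{1}$$

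We call the actions attaining this maximum the *maximizers* at $(x,n)$. The loss of a policy equals $\mathbb E_x^\pi\sum_n[v_n(x_n)-Q_n(x_n,a_n)]$. Hence a policy which uses only maximizers is optimal. The converse holds when all transition probabilities are positive, as they are in the constructions of sections 3–5.

**Definition 1.1** ([6]). *The function $f$ is* exponentially representable *(ER) if $f(n)=\sum_k c_k\beta_k^n$, where $1>\beta_1>\beta_2>\dots>0$ and the sum converges absolutely for large $n$.*

We discard zero coefficients, so the number of *terms* may be finite or infinite. With one term the maximizers do not depend on time. Write $\rho_n=f(n+1)/f(n)$.

**Definition 1.2.** *An ER function with at least two terms is* normal *if $\sum_k|c_k|<\infty$, $f$ is positive, $\rho_n$ is strictly monotone, and*

$$\rho_n\,\frac{\rho_{n+1}-\rho_{n-1}}{\rho_n-\rho_{n-1}}\le2\qquad\text{for all }n\ge1.\tag{2}$$

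*We put $\varsigma=1$ if $\rho_n$ increases and $\varsigma=-1$ if it decreases.*

Lemma 2.1 shows that every ER function with at least two terms and positive coefficients is normal. An example is the function $(e^{\beta^n}-1)/(e-1)$ of [6]. The lemma also shows that every ER function with at least two terms becomes normal after a time shift $n_0$ and possibly a change of sign. The sign can be absorbed in the rewards. Theorems 1.4 and 1.5 therefore apply to all these functions, provided decisions are read from time $n_0=n_0(f)$ on.

**Definition 1.3.** *Let each action at state 1 carry a label, 0 or 1. The model* spells *the word $w_0\dots w_{N-1}$ if, for each $n<N$, all maximizers at $(1,n)$ have label $w_n$. Let $m_S(N)$ be the least $m$ such that every binary word of length $N$ is spelled by some model with $S$ states and at most $m$ actions per state.*

The discount function is held fixed in this definition. Throughout, $c$ and $C$ denote positive constants which depend only on $f$ and may change from line to line.

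### 1.2 The main results

**Theorem 1.4.** *Let $f$ be a normal ER function and $N\ge2$.*

1. *$cN\le m_2(N)\le N$.*
2. *If $f$ has at least three terms, then $c\log N\le m_3(N)\le C\log N$. If it has exactly two terms, then $m_3(N)\le C$.*
3. *$m_S(N)=2$ for every $S\ge4$.*

The lower bounds allow arbitrary real rewards and transition probabilities. Part 3 follows from a stronger statement, which is a converse to the existence theorem of [6].

**Theorem 1.5.** *Let $f$ be a normal ER function. Consider the four-state model of section 5, which has actions $0$ and $1$ at state 1 and a single free reward parameter $\theta$. Let $w_0,w_1,\dots$ be any binary sequence with $w_n=0$ for $n\ge N$. Then, for all $\theta$ in some open interval, the optimal policy is unique, is $(N+3)$-stationary, and takes action $w_n$ at state 1 at every time $n$.*

These results concern exact optimality. What is gained by the decision at time $n$ is exponentially small in $n$.

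The dependence on $S$ comes from a count of zeros, which also gives the exact number of iterations in the algorithm of [6]. That algorithm starts from $\Gamma_0=\mathbf A$. In iteration $k$ it solves the problem with action sets $\Gamma_{k-1}$, rewards $c_kr$ and constant discount factor $\beta_k$. It then keeps the sets $\Gamma_k(x)$ of actions attaining the maximum in the optimality equation. Lemma 2.5 of [6] shows that these sets are constant from $k=2S-1$ on.

**Proposition 1.6.** *Let $S\ge2$ and let $f$ be ER with at least $S$ terms. In every model with $S$ states, $\Gamma_k=\Gamma_S$ for all $k\ge S$. In some model with $S$ states, $\Gamma_S\ne\Gamma_{S-1}$.*

## 2. ER FUNCTIONS AND OPTIMAL POLICIES

Put $\kappa=\beta_2/\beta_1$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$.

**Lemma 2.1.** *Let $f$ be ER with at least two terms.*

1. *If all $c_k$ are positive, then $f$ is normal.*
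2. *In general, one of $\pm f(\cdot+n_0)$ is normal for some $n_0$.*
3. *If $f$ is normal, then for all $n\ge0$ we have $f(n)\asymp\beta_1^n$ and $|\rho_n-\beta_1|\asymp|\rho_{n+1}-\rho_n|\asymp\kappa^n$.*

*Proof.* For part 1, note that $\sum c_k=f(0)<\infty$. Let $Z,Z'$ be independent, each equal to $\beta_k$ with probability $c_k\beta_k^{n-1}/f(n-1)$. Then $\rho_n-\rho_{n-1}=\operatorname{Var}Z/\mathbb EZ>0$. The left side of (2) equals

$$\frac{\operatorname{Cov}(Z,Z^2)}{\operatorname{Var}Z}=\frac{\mathbb E[(Z-Z')^2(Z+Z')]}{\mathbb E(Z-Z')^2}\le2.$$

In general $f(n)\sim c_1\beta_1^n$ and $f(n+1)-\beta_1f(n)\sim c_2(\beta_2-\beta_1)\beta_2^n$. So $\rho_n-\beta_1\sim D\kappa^n$ for some $D\ne0$, and $\rho_{n+1}-\rho_n\sim D(\kappa-1)\kappa^n$. The left side of (2) therefore tends to $\beta_1(1+\kappa)<2$. Parts 2 and 3 follow. □

For a vector $u$, let $\operatorname{sp}(u)=\max u-\min u$.

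**Lemma 2.2.** *Suppose that vectors $u_n\to0$ satisfy (1) up to an additive constant, which may depend on $n$ but not on $x$. Then they yield the same maximizers as $v_n$.*

*Proof.* The right side of (1) is monotone and commutes with the addition of constants. Hence $\operatorname{sp}(u_n-v_n)\le\operatorname{sp}(u_{n+1}-v_{n+1})$. These numbers tend to zero, so they all vanish. □

For a stationary policy $\phi$, let $P_\phi$ and $r_\phi$ be its transition matrix and reward vector. Its value from time $n$ on is

$$V_n^\phi=\sum_{j\ge0}f(n+j)P_\phi^jr_\phi.$$

A *test* is a pair $(\alpha,t)$, where $\alpha$ is a number and $t$ is a row vector with zero sum. The main example is the *comparison* of two actions $a,a'$ at a state $x$:

$$\alpha=r(x,a)-r(x,a'),\qquad t=p(\cdot|x,a)-p(\cdot|x,a').$$

For this test, $\alpha f(n)+tv_{n+1}=Q_n(x,a)-Q_n(x,a')$. The *transform* of a test with respect to $\phi$ is

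$$T(\beta)=\alpha+\beta\,t(I-\beta P_\phi)^{-1}r_\phi.$$

If $f$ is normal, then

$$B_n:=\alpha f(n)+tV^\phi_{n+1}=\sum_kc_k\beta_k^nT(\beta_k).\tag{3}$$

The following degree count refines the one in [6]. Arguments of this kind are familiar from sensitive discount optimality [8].

**Lemma 2.3.** *Every transform has the form $T(\beta)=q(\beta)/\prod_{i=1}^{S-1}(1-\lambda_i\beta)$, where $|\lambda_i|\le1$ and $q$ is a polynomial of degree at most $S-1$.*

*Proof.* The matrix $P_\phi$ induces a linear map $M$ on $\mathbb R^S$ modulo constant vectors, a space of dimension $S-1$. Its eigenvalues $\lambda_i$ are eigenvalues of $P_\phi$. Since $t$ annihilates constants, $T$ may be computed in this quotient. Apply Cramer's rule to $I-\beta M$. □

*Proof of Proposition 1.6.* Choose $\phi$ with $\phi(x)\in\Gamma_S(x)$ for all $x$. It is optimal in each of the first $S$ iterations. For $a\in\Gamma_S(x)$, the transform of the comparison of $a$ with $\phi(x)$ therefore vanishes at $\beta_1,\dots,\beta_S$. By Lemma 2.3 it vanishes identically. Thus, at every discount factor, the value of $\phi$ satisfies the optimality equation on $\Gamma_S$ with all actions tied. No further action is removed.

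For the example, write $q(\beta)=\prod_{k<S}(\beta-\beta_k)=\sum_iq_i\beta^i$. At state 1 one may either stay with reward 0, or start the forced cycle $1\to2\to\dots\to S\to1$ with rewards $q_0,\dots,q_{S-1}$. With respect to the policy that stays, the comparison of the two actions has transform $q$. They are therefore tied in the first $S-1$ iterations and not in iteration $S$. □

From now on $f$ is normal.

## 3. MODELS WITH TWO STATES

**Lemma 3.1.** *In a two-state model with at most $m$ actions per state, the set of maximizers at state 1 changes at most $Cm$ times.*

*Proof.* Put

$$z_n=\frac{v_{n+1}(1)-v_{n+1}(2)}{f(n)},\qquad G_x(z)=\max_a\,[r(x,a)+p(1|x,a)z],\qquad G=G_1-G_2.$$

The maximizers at $(1,n)$ are the actions attaining $G_1(z_n)$. The sequence $z_n$ is bounded, $G$ is 1-Lipschitz, and (1) gives $z_n=\rho_nG(z_{n+1})$.

The function $H(z)=z-\beta_1G(z)$ has slopes in $[1-\beta_1,2]$. Let $z^*$ be its zero, and put $g=G(z^*)$ and $\varepsilon_n=|\rho_n-\beta_1|$. Below, "large $n$" and $o(1)$ are uniform over all models. We have

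$$|z_n-z^*|\le\rho_n|z_{n+1}-z^*|+\varepsilon_n|g|.$$

Since $\varepsilon_n$ decreases and $\rho_n\to\beta_1<1$, iteration gives $|z_n-z^*|\le C\varepsilon_n|g|$ for large $n$. If $g=0$ the lemma follows. Otherwise $G(z_n)=(1+o(1))g$, and

$$|z_n-z_{n+1}|\le|z_{n+1}-z_{n+2}|+(\varepsilon_n-\varepsilon_{n+1})|G(z_{n+2})|$$

for large $n$. Summing yields $|z_n-z_{n+1}|\le(1+o(1))\varepsilon_n|g|$. Now

$$H(z_n)=(\rho_n-\beta_1)G(z_{n+1})+\beta_1\big(G(z_{n+1})-G(z_n)\big),$$

so $H(z_n)/((\rho_n-\beta_1)g)\ge1-\beta_1-o(1)$. Thus, for large $n$, the difference $z_n-z^*$ has constant sign and $|z_n-z^*|\asymp\kappa^n|g|$.

If the maximizers change between such times $n$ and $n+1$, the closed interval between $z_n$ and $z_{n+1}$ contains a breakpoint $b$ of $G_1$. Then $|b-z^*|\asymp\kappa^n|g|$. For a given $b$ this holds for at most $C$ values of $n$, and $G_1$ has fewer than $m$ breakpoints. □

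*Proof of Theorem 1.4, part 1.* The lower bound is Lemma 3.1 applied to the word $0101\dots$.

For the upper bound, give both states the actions $j=0,\dots,N-1$. Action $j$ leads to state 1 with probability $(j+1)/(N+1)$. Its reward is $\varsigma(1+r_j)$ at state 1 and $\varsigma r_j$ at state 2, where

$$r_0=0,\qquad r_j=r_{j-1}-\frac{\rho_{j-1}+\rho_j}{2(N+1)}.$$

Then $v_n(1)-v_n(2)=\varsigma f(n)$, so

$$Q_n(1,j)-Q_n(1,j-1)=\frac{\varsigma f(n)}{N+1}\Big(\rho_n-\frac{\rho_{j-1}+\rho_j}2\Big).$$

This is positive for $j\le n$ and negative for $j>n$. Hence action $n$ is the only maximizer at time $n<N$, and we label it $w_n$. □

## 4. MODELS WITH THREE STATES

The idea behind the logarithm is as follows. Irregular switching is produced by a small transient, which decays as backward induction proceeds. It can decide between two actions only while it outweighs the sum (3). By Lemma 2.3, with three states a nonzero transform can vanish at $\beta_1$ and $\beta_2$, but then it cannot vanish at $\beta_3$. A transient started at time $n$ is overtaken by the third term at a fixed fraction of $n$, and must then be restarted. We first show that a restart costs a bounded number of actions, and then that no model can do substantially better.

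### 4.1 The upper bound

Put $\lambda=1/30$ and $F(n)=\sum_{j\ge0}\lambda^jf(n+j)$. If $f$ has two terms, put $\beta_3=0$. Choose $a_0,a_1$ so that $a_0+a_1\beta=\beta^2/(1-\lambda\beta)$ at $\beta=\beta_1,\beta_2$. Then

$$\eta_n:=a_0f(n)+a_1f(n+1)-F(n+2)$$

satisfies $|\eta_n|\le C\beta_3^n$, and vanishes if $f$ has two terms. Fix $\zeta\in(\beta_3,\beta_2)$.

**Lemma 4.1.** *There is $\omega>0$, depending only on $f$ and $\zeta$, with the following property. Let $0\le\sigma_n\le\omega\zeta^n$ and $Y_n\to0$. Suppose that at most $J$ of the numbers*

$$\xi_n=\sigma_n-\lambda\sigma_{n+1},\qquad\xi'_n=Y_n-3\lambda|Y_{n+1}|+\sigma_{n+2}-\eta_n\qquad(n\ge0)$$

*are nonzero. Then there is a three-state model with at most $6J+2$ actions per state, in which all maximizers at $(1,n)$ have label 1 if $Y_n>0$ and label 0 if $Y_n<0$.*

*Proof.* Put $s_n=F(n)+\sigma_n$ and $z_n=s_{n+1}/f(n)$. In the sum

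$$F(n+1)/f(n)=\sum_{j\ge0}\lambda^j\rho_n\rho_{n+1}\cdots\rho_{n+j},$$

all summands are monotone in $n$ in the same direction. Its increments therefore have modulus at least $|\rho_{n+1}-\rho_n|\ge c\kappa^n$. Also $\sigma_{n+1}/f(n)\le C\omega\kappa^n$. For small $\omega$ it follows that $z_n$ is strictly monotone, with $|z_{n+1}-z_n|\ge c\kappa^n$.

Define piecewise linear functions $\Phi,\Psi$ by

$$\Phi(z_n)=\xi_n/f(n),\qquad\Psi(z_0)=0,\qquad\Psi(z_{n+1})=\xi'_n/f(n+1),$$

interpolating linearly and extending by constants. Together they have at most $3J$ breakpoints. Since $|\xi_n|\le\omega\zeta^n$, the slope of $\Phi$ between $z_n$ and $z_{n+1}$ has modulus at most $C\omega(\zeta/\beta_2)^n$. This is summable, so for small $\omega$ the total variation of $\Phi'$ is at most $\lambda$.

Separate the positive and negative jumps of the derivatives to write $\Phi=\Phi_+-\Phi_-$ and $\Psi=\Psi_+-\Psi_-$. These four functions are convex and have no new breakpoints, and the slopes of $\Phi_\pm$ lie in $[0,\lambda]$. Put

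$$\begin{aligned}
K_1(z)&=\delta(a_1-z)+\Phi_-(z)+\delta\Psi_+(z),\\
K_2(z)&=1+\lambda z+\Phi_+(z)+\delta\Psi_-(z),\\
K_3(z)&=\Phi_-(z)+\delta\Psi_-(z).
\end{aligned}$$

Choose $\delta>0$ so small that all their slopes have modulus at most $3\lambda$. Each $K_x$ is the maximum of at most $3J+1$ affine pieces.

Let $(r;t_1,t_2)$ denote an action with reward $r$ and transition probabilities $(\frac13+t_1,\frac13+t_2,\frac13-t_1-t_2)$. For $x=2,3$, each piece $r+tz$ of $K_x$ gives an action $(r;0,t)$ at $x$. Each piece $r+tz$ of $K_1$ gives two actions $(r\pm3\lambda\delta a_0;\pm3\lambda,t)$ at state 1. The one with the plus signs has label 1 and the other has label 0. All the probabilities are positive.

Now put $u_n=(d_n,s_n,0)$, where

$$d_n=\delta\big[3\lambda|Y_n|+a_1f(n)-s_{n+1}+f(n)\Psi(z_n)\big].$$

The definitions of $\eta_n$ and $\xi'_n$ give $d_{n+1}+\delta a_0f(n)=\delta Y_n$. Substitute $u_{n+1}$ in the right side of (1) and subtract the mean of its entries. The results at the three states are

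$$f(n)K_1(z_n)+\max_\pm(\pm3\lambda\delta Y_n),\qquad f(n)K_2(z_n),\qquad f(n)K_3(z_n).$$

The first minus the third is $d_n$. The second minus the third is $f(n)+\lambda s_{n+1}+\xi_n=s_n$. Since $u_n\to0$, Lemma 2.2 applies, and the maximizing sign is that of $Y_n$. □

*Proof of the upper bounds in Theorem 1.4, part 2.* Suppose first that $f$ has at least three terms. Choose $\varepsilon>0$ with $\zeta(\zeta\lambda)^\varepsilon>\beta_3$. Put $n_1=1$ and $n_{i+1}=\lceil(1+\varepsilon)n_i\rceil$, and let $n^+$ be the least $n_i\ge n$. Then $n^+-n\le\varepsilon n$ for $n\ge1$. If $f$ has two terms, put $n^+=N+1$ instead. In both cases define

$$\sigma_n=\omega\zeta^{n^+}\lambda^{n^+-n}\quad(n\le N+1),\qquad\sigma_n=0\quad(n>N+1).$$

Call a time $n\le N-2$ *good* if $\xi_{n+2}=0$ and $|\eta_n|\le\sigma_{n+2}/5$.

In the first case, $\xi_n\ne0$ only if $n=N+1$ or $n=n_i\le N$. Moreover $\sigma_n\ge\omega(\zeta(\zeta\lambda)^\varepsilon)^n$ for $1\le n\le N+1$. So all but $C\log N$ of the times $n\le N-2$ are good. In the second case all these times are good, and $\xi_n\neq0$ only for $n=N+1$.

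For $n<N$ we construct $Y_n$ so that it is positive if $w_n=1$, negative if $w_n=0$, and satisfies $|Y_n|\le\frac34\sigma_{n+2}$. Start with $|Y_0|=\sigma_2/2$. If $n$ is not good, take $|Y_{n+1}|=\sigma_{n+3}/2$. If $n$ is good, take

$$|Y_{n+1}|=\frac{Y_n+\sigma_{n+2}-\eta_n}{3\lambda}\in\Big[\tfrac1{60}\sigma_{n+3},\ \tfrac{13}{20}\sigma_{n+3}\Big],$$

which makes $\xi'_n=0$.

For $n\ge N$, let $Y_n$ be the solution of $Y_n=3\lambda|Y_{n+1}|+\eta_n$ that tends to zero. It exists by the contraction principle, and makes $\xi'_n=0$ for $n\ge N$. Lemma 4.1 now applies, with $J\le C\log N$ in the first case and $J\le2$ in the second. □

### 4.2 The lower bound

Assume that $f$ has at least three terms, and consider any three-state model with at most $m$ actions per state. We show that the model can switch irregularly only on certain time scales, and that it has at most $Cm$ such scales.

We begin by attaching coordinates to each stationary policy $\phi$. List the states in increasing order of $r_\phi$ and put $R=\operatorname{sp}(r_\phi)$. In this order, $r_\phi$ is a constant vector plus $Ru$, where $u=(0,s,1)^\top$ and $0\le s\le1$. If $R=0$, take $s=0$. Put

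$$h=(0,1,0)^\top,\qquad\gamma=(s-1,\,1,\,-s),\qquad b=\gamma P_\phi u.$$

Every vector $W$ is a constant vector plus $Uu+Eh$, where $E=\gamma W$ and $|U|,|E|\le\operatorname{sp}(W)$. In particular,

$$|\gamma Ph|\le1\quad\text{for every stochastic matrix }P.\tag{4}$$

For a transform $T$ with respect to $\phi$, let $\|T\|=\max_{k\le3}|T(\beta_k)|$.

**Lemma 4.2.** *For every test $(\alpha,t)$, the numbers $\sup_k|T(\beta_k)|$, $R|tu|$ and $R|b|\,|th|$ are at most $C\|T\|$.*

*Proof.* On $[0,\beta_1]$ the denominator in Lemma 2.3 has modulus between $(1-\beta_1)^2$ and 4. Interpolation at $\beta_1,\beta_2,\beta_3$ therefore bounds the coefficients of the quadratic numerator by $C\|T\|$. This bounds $T$ on $[0,\beta_1]$, and also its first three Taylor coefficients at zero. The coefficient of $\beta$ is $R\,tu$. The coefficient of $\beta^2$ is $R\,tP_\phi u=R(U\,tu+b\,th)$ for some $|U|\le1$. □

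The *tests of $\phi$* are all comparisons of two actions at the same state, together with the tests

$$\big(\gamma(r_\psi-r_\phi),\ \gamma(P_\psi-P_\phi)\big),\qquad\psi\text{ a stationary policy}.\tag{5}$$

There are at most $4m^3$ of them. A *scale* of the model is a number $\log|T(\beta_k)/T(\beta_l)|$, where $k,l\le3$, both values are nonzero, and $T$ is the transform, with respect to some $\phi$, of a test of $\phi$.

Fix an integer $K$ with $\beta_1^K<\beta_3^5$, and note that $K>5$. Fix an integer $\Lambda\ge2$ such that

$$2/\Lambda\le\log(\beta_k/\beta_l)\le\Lambda/(2K)\qquad\text{for }k<l\le3.$$

Call an integer $L$ *quiet* if no scale lies in $[L/\Lambda,\Lambda L]$. In the next two lemmas, $o(1)$ refers to $L\to\infty$ and is uniform over all models.

**Lemma 4.3.** *Let $L$ be quiet, and consider a test of $\phi$ with $\|T\|>0$. There is $k\le3$ such that, for all $n\in[L,KL]$,*

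$$\sum_{l\ne k}|c_l\beta_l^nT(\beta_l)|\le o(1)\,|c_k\beta_k^nT(\beta_k)|.$$

*For large $L$, the sum $B_n$ in (3) has constant sign on this interval, and $|B_n|\ge c\beta_3^n\|T\|$.*

*Proof.* The logarithm of the ratio of the moduli of two nonzero terms with indices $k<l\le3$ is

$$n\log(\beta_k/\beta_l)+\ell+\log|c_k/c_l|,$$

where $\ell$ and $-\ell$ are scales. Thus $|\ell|<L/\Lambda$ or $|\ell|>\Lambda L$. In either case, by the choice of $\Lambda$, the expression has constant sign and modulus at least $cL$ on $[L,KL]$ when $L$ is large.

So one of the first three terms exceeds the other two by a factor $\exp(cL)$ throughout the interval. Being the largest of the three, it has modulus at least $c\beta_3^n\|T\|$. By Lemma 4.2, the moduli of the remaining terms, if there are any, sum to at most $C\beta_4^n\|T\|$. □

**Lemma 4.4.** *There is $L_0$, depending only on $f$, with the following property. If $L\ge\max(L_0,36m^3)$ is quiet, then there are times $n$ and $n+2$ in $[L,3L]$ at which the sets of maximizers coincide.*

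*Proof.* **Step 1: a reference policy.** Choose $\phi$ maximizing $\sum_xV_L^\phi(x)$. We claim that the comparison of any $a\in\mathbf A(x)$ with $\phi(x)$ satisfies

$$B_n\le0\qquad\text{for }n\in[L,KL].\tag{6}$$

Let $\phi'$ be $\phi$ with its action at $x$ changed to $a$. At a constant discount factor $\beta$, the value of $\phi'$ minus that of $\phi$ is $T(\beta)$ times column $x$ of $(I-\beta P_{\phi'})^{-1}$. Therefore

$$0\ge\sum_y\big(V_L^{\phi'}(y)-V_L^\phi(y)\big)=\sum_k\nu_k\,c_k\beta_k^LT(\beta_k),\qquad1\le\nu_k\le\frac3{1-\beta_1}.$$

Hence the dominant term of Lemma 4.3 is negative, unless $T$ vanishes identically. This proves (6).

Put $W_n=v_n-V_n^\phi\ge0$. By (1), $W_n(x)$ is the maximum over $a$ of $B_n+p(\cdot|x,a)W_{n+1}$, where $B_n$ belongs to the comparison of $a$ with $\phi(x)$. So (6) gives $\max W_n\le\max W_{n+1}$ on $[L,KL]$. At $n=L$ it also gives

$$f(L)\big(r(x,a)-r_\phi(x)\big)\le\operatorname{sp}(V^\phi_{L+1})\le R\sum_{j>L}f(j)\le CRf(L).$$

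Thus no reward exceeds $\min r_\phi+CR$, and $W_{KL}\le CR\sum_{j\ge KL}f(j)\le CR\beta_1^{KL}$. For large $L$ we conclude that

$$0\le W_n\le R\beta_3^{5L}\qquad\text{for }n\in[L,KL].\tag{7}$$

If $R=0$, then $W_n=0$ on this interval. Every difference $Q_n(x,a)-Q_n(x,a')$ then has constant sign on $[L,3L]$ by Lemma 4.3, and we are done. (Zero counts as a sign.) Otherwise rescale the rewards so that $R=1$. This changes neither the scales nor the maximizers.

**Step 2: reduction to one coordinate.** Let $U_n,E_n$ be the coordinates of $W_n$, and let $n\in[L,3L]$. For each test of $\phi$,

$$\alpha f(n)+tv_{n+1}=\tilde B_n+(th)E_{n+1},\qquad\text{where }\tilde B_n=B_n+(tu)U_{n+1}.\tag{8}$$

Lemmas 4.2 and 4.3 give

$$|B_n|\ge c\beta_3^{3L}\max\big(|tu|,\ |b|\,|th|\big).\tag{9}$$

This also holds when $\|T\|=0$, since both sides then vanish. By (7) and (9), $\tilde B_n=(1+o(1))B_n$. Consequently, on $[L,3L]$, either $\tilde B_n$ is identically zero, or it has constant sign and

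$$|\tilde B_{n+1}|\le(\beta_1+o(1))\,|\tilde B_n|.\tag{10}$$

Let $\psi$ be a decision rule consisting of maximizers at time $n$. Then

$$W_n=P_\phi W_{n+1}+g,\qquad g=f(n)(r_\psi-r_\phi)+(P_\psi-P_\phi)v_{n+1}\ge0.\tag{11}$$

Let $t_x$ be row $x$ of $P_\psi-P_\phi$. By (6) and (8), $0\le g(x)\le(t_xh)E_{n+1}$. So $g(x)=\vartheta_x(t_xh)E_{n+1}$ for some $\vartheta_x\in[0,1]$. Adding $\vartheta_xt_x$ to row $x$ of $P_\phi$, for each $x$, gives a stochastic matrix $P'$. Applying $\gamma$ to (11), we obtain $E_n=bU_{n+1}+(\gamma P'h)E_{n+1}$. By (4) and (7),

$$|E_n|\le|E_{n+1}|+|b|\beta_3^{5L}.\tag{12}$$

We may instead evaluate $\gamma g$ by applying (8) to the test (5). With $\tilde B_n$ belonging to that test, this gives

$$E_n-bU_{n+1}=\tilde B_n+(\gamma P_\psi h)E_{n+1}.\tag{13}$$

**Step 3: the signs.** Put $\tau=|b|\beta_3^{4L}$, and suppose first that $|E_{2L}|\le\tau$. By (12), $|E_n|\le2\tau$ on $[L,2L]$. By (9), $|(th)E_{n+1}|\le o(1)|B_n|$ for $L\le n<2L$. Every comparison in (8) therefore has constant sign at these times, and the maximizers do not change.

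Suppose now that $|E_{2L}|>\tau$. By (12), $|E_n|>\tau/2$ on $[2L,3L+1]$. In particular $E_n\ne0$ and $|b|\beta_3^{5L}\le o(1)|E_n|$ there. For $n\in[2L,3L]$ it follows that the left side of (13) has the sign of $E_n$, and that $|E_{n+1}|\ge(1-o(1))|E_n|$. By (10), the ratio $|\tilde B_n|/|E_{n+1}|$ is identically zero or strictly decreasing on $[2L,3L]$.

Consequently, for any test of $\phi$ and any constant $\mu$, we can split $[2L,3L]$ into at most three intervals, on each of which the sign of $\tilde B_n+\mu E_{n+1}$ is a function of $e_{n+1}:=\operatorname{sign}E_{n+1}$ alone. Do this for each comparison with $\mu=th$, and for each test (5) with $\mu=\gamma P_\psi h$. The common refinement has at most $9m^3$ intervals, so one of them contains four consecutive times $j,\dots,j+3$.

On this interval, (8) shows that the sets of maximizers at time $n$ are a function of $e_{n+1}$. We may thus choose $\psi$ as a function of $e_{n+1}$. Then (13) gives $e_n=\chi(e_{n+1})$ for a fixed map $\chi$ of $\{-1,1\}$ to itself. Every such map satisfies $\chi^3=\chi$, so

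$$e_{j+1}=\chi^3(e_{j+4})=\chi(e_{j+4})=e_{j+3}.$$

Hence the maximizers at times $j$ and $j+2$ coincide. □

It remains to find a quiet $L$. A model may have of the order of $m^6$ scales, which is too many for a direct count. However, they are all determined by $O(m)$ real parameters, and this limits how many of them can be widely separated. The next lemma is a quantitative analogue of the fact that the rank of a valuation is bounded in terms of the transcendence degree [1]. Its proof uses the pigeonhole argument of Siegel's lemma.

**Lemma 4.5.** *For all positive integers $D,H$ there is an integer $C_0$ with the following property. Let $p_1,q_1,\dots,p_M,q_M$ be integer polynomials in $d\ge1$ variables. Assume that each has degree at most $D$, and that the moduli of its coefficients sum to at most $H$. Suppose that none vanishes at $y\in\mathbb R^d$, and that the numbers $\ell_i=\log|p_i(y)/q_i(y)|$ satisfy $\ell_1\ge1$ and $\ell_{i+1}\ge2\ell_i$. Then $M<C_0d$.*

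*Proof.* Otherwise we may assume that $M=C_0d$. For $I\subseteq\{1,\dots,M\}$, put

$$\Pi_I=\prod_{i\in I}p_i\prod_{i\notin I}q_i.$$

There are $2^{2^M}$ families of sets $I$. The sum of $\Pi_I$ over a family has degree at most $DM$ and integer coefficients of modulus at most $(2H)^M$. The number of available monomials is $\binom{DM+d}{d}\le(3(DC_0+1))^d$. So the binary logarithm of the number of possible sums is at most

$$M\log_2(6H)\,\big(3(DC_0+1)\big)^d\le\big(6C_0(DC_0+1)\log_2(6H)\big)^d.$$

For large $C_0$ this is less than $2^{C_0d}=2^M$. Two different families then have the same sum. This gives a nontrivial identity $\sum_I\epsilon_I\Pi_I=0$ with $\epsilon_I\in\{-1,0,1\}$.

Now $|\Pi_I(y)|=|\Pi_\emptyset(y)|\exp\big(\sum_{i\in I}\ell_i\big)$. By induction $\ell_i-\sum_{j<i}\ell_j\ge1$, so the exponents of different sets differ by at least 1. At $y$, the largest term of the identity therefore exceeds the sum of the moduli of all the others. This is a contradiction. □

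*Proof of the lower bound in Theorem 1.4, part 2.* Suppose that the model spells the word $00110011\dots$ of length $N$. In this word $w_n\ne w_{n+2}$ for all $n$. Put

$$L_1=\max(L_0,36m^3,\Lambda),\qquad L_{i+1}=2\Lambda^2L_i,$$

with $L_0$ taken to be an integer, and let $M$ be the number of indices $i$ with $3L_i<N$. By Lemma 4.4, none of $L_1,\dots,L_M$ is quiet. So there are scales $\ell_i\in[L_i/\Lambda,\Lambda L_i]$, and they satisfy $\ell_1\ge1$ and $\ell_{i+1}\ge2\ell_i$.

Let $y$ list the rewards, the transition probabilities and $\beta_1,\beta_2,\beta_3$. It has at most $12m+3$ entries. When $R>0$, we may multiply a test (5) by $R$ without changing its scales, and the entries of $R\gamma$ are differences of rewards. When $R=0$, the vector $\gamma$ has integer entries. In all cases

$$T(\beta)=\frac{\alpha\det(I-\beta P_\phi)+\beta\,t\operatorname{adj}(I-\beta P_\phi)\,r_\phi}{\det(I-\beta P_\phi)},$$

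where the matrices are $3\times3$. Every scale therefore has the form required in Lemma 4.5, with absolute constants $D$ and $H$. Hence $M<C_0(12m+3)$, and

$$N\le3L_{M+1}=3L_1(2\Lambda^2)^M\le\exp(Cm).\qquad\square$$

## 5. A MODEL WITH ARBITRARY DECISIONS BEFORE STATIONARITY

With a fourth state, the sum (3) can vanish identically while the transient still decides between the actions. No restarts are then needed. Consider the following model.

| State | Action | Reward | $16\times$ probabilities of states $1,2,3,4$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $2,\ 3,\ 4,\ 7$ |
| 1 | $1$ | $0$ | $6,\ 3,\ 4,\ 3$ |
| 2 | $a$ | $0$ | $4,\ 5,\ 4,\ 3$ |
| 2 | $b$ | $-\varsigma\theta$ | $4,\ 5,\ 5,\ 2$ |
| 3 | $a$ | $16\varsigma$ | $4,\ 4,\ 4,\ 4$ |
| 4 | $a$ | $0$ | $4,\ 4,\ 4,\ 4$ |

When all $c_k$ are positive, $\varsigma=1$, so the same model serves all such discount functions. We show that backward induction iterates the tent map $z\mapsto2|z|-1$, whose orbits are well known to realize all finite sign patterns.

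*Proof of Theorem 1.5.* Let $\theta$ range over the closed interval with endpoints $\rho_{N+2}$ and $\rho_{N+3}$. Put $d_n=v_n(1)-v_n(4)$ and $s_n=v_n(2)-v_n(4)$. Since $v_n(3)-v_n(4)=16\varsigma f(n)$, equation (1) gives

$$s_n=\frac{s_{n+1}}{16}+g_n,\qquad d_n=\frac{2|d_{n+1}|-s_{n+1}}{16},\qquad g_n=f(n)\max\{0,\varsigma(\rho_n-\theta)\}.\tag{14}$$

The only maximizer at $(1,n)$ is action 1 if $d_{n+1}>0$, and action 0 if $d_{n+1}<0$.

We have $s_n=\sum_{j\ge0}16^{-j}g_{n+j}>0$. Put $z_n=16d_n/s_{n+1}$ and $\mu_n=s_{n+1}/(8s_n)$. Both are continuous in $\theta$, and (14) becomes

$$z_n=\mu_{n+1}|z_{n+1}|-1.\tag{15}$$

Here $0<\mu_n\le2$, with equality when $g_n=0$.

Next, $|z_n|\le1$. Indeed, by (14) the bounded sequence $h_n=\max\{0,|d_n|-s_{n+1}/16\}$ satisfies $h_n\le h_{n+1}/8$, so it vanishes.

If $\varsigma(\rho_{n-1}-\theta)\ge0$, then for all $j\ge n$ we have $|\rho_j-\theta|\ge|\rho_j-\rho_{j-1}|$, and (2) gives

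$$\frac{g_{j+1}}{g_j}=\rho_j\Big(1+\frac{|\rho_{j+1}-\rho_j|}{|\rho_j-\theta|}\Big)\le2.$$

In that case $s_{n+1}\le2s_n$ and $\mu_n\le1/4$. Thus, for every $\theta$ in our interval,

$$z_n=2|z_{n+1}|-1\quad(n\le N+1),\qquad z_n\le-\tfrac34\quad(n\ge N+3).\tag{16}$$

At $\theta=\rho_{N+2}$ we have $\mu_{N+3}\le1/4$, so $z_{N+2}\le-3/4$ by (15). At $\theta=\rho_{N+3}$ we have $\mu_{N+3}=2$, so $z_{N+2}\ge1/2$. By continuity, $z_{N+2}$ takes every value in $(-\frac12,0)$ at some interior $\theta$.

Now define

$$y_0=0,\qquad y_{n+1}=(2w_n-1)\,\frac{1+y_n}2.$$

Then $0<|y_{n+1}|<1$ and $y_n=2|y_{n+1}|-1$, and $y_{n+1}$ is positive exactly when $w_n=1$. Since $w_N=w_{N+1}=0$, we have $y_{N+2}\in(-\frac12,0)$. Choose an interior $\theta$ with $z_{N+2}=y_{N+2}$. By (16), $z_n=y_n$ for $n\le N+2$, and $z_n<0$ for all larger $n$. Hence $w_n$ is the only maximizer at $(1,n)$, for every $n$.

At state 2 the only maximizer is $a$ for $n\le N+2$ and $b$ for $n\ge N+3$. All transition probabilities are positive, so the optimal policy is unique, and it is $(N+3)$-stationary. Finally, (16) holds throughout the interval, and the finitely many signs of $z_1,\dots,z_{N+2}$ are preserved by small changes of $\theta$. □

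*Proof of Theorem 1.4, part 3.* Theorem 1.5 gives $m_4(N)\le2$. For $S>4$, replace state 4 by $S-3$ copies which share its incoming probability equally. One action per state cannot spell a nonconstant word. □

**Remark 5.1.** The proof of Theorem 1.5 uses only that $f$ is positive and summable, that $\rho_n$ is strictly monotone, and (2). The proof of Lemma 2.1 gives the last two properties for every nondegenerate probability mixture of the sequences $\beta^n$, $0<\beta<1$. So Theorem 1.5 also holds, with the same model, for the summable hyperbolic discount functions $(1+\alpha n)^{-\nu}$ with $\alpha>0$ and $\nu>1$. These equal $\mathbb E\exp(-\alpha nZ)$, where $Z$ has the gamma distribution with shape $\nu$ and unit scale.
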